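# Learning an Unknown Action Set from Nearest-Point Rewards: Upper and Lower Bounds for Generative Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generative bandit, the valid actions form the unknown support $\Omega$ of a data distribution, and the agent is never told whether an action was valid. Diffusion Posterior Sampling (DiffPS) learns $\Omega$ from offline data only, and for a fixed dataset its regret bounds are linear in the horizon $T$. We ask whether linear growth is avoidable for bounded supports in an $m$-dimensional subspace. If the reward is linear on the whole subspace, it is not. If an action earns the linear reward of its nearest valid design, it is. For every compact $\Omega$, given data with nondegenerate covariance and a uniform prior on the reward direction, $N$ noisy rewards locate the best design with error $O(N^{-1/4})$. This exponent is optimal, and it gives sublinear reward and misgeneration regret under the distance penalty. For convex $\Omega$ in the unit ball containing a known ball of radius $\rho\le 1/10$, with $m\ge2$, a unit penalty per invalid action and no limit on action norms, the minimax sum of the two regrets is $\widetilde\Theta(\min\{T,(mT/\rho^2)^{2/3}\})$ for every dataset size. On such convex supports, under the uniform prior, actions of norm at most $2$ already attain the optimal exponent $2/3$.

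## 1 Introduction

In design problems one often has examples of valid designs but no description of validity. The *generative bandit* of Anonymous (under review) models this situation. An agent holds $n$ unlabeled samples and maximizes an unknown reward over their unknown support $\Omega$. It pays reward regret for poor actions and an unobserved *misgeneration regret* for invalid ones. Suppressing factors for dimension and distribution shift, DiffPS has reward regret $\widetilde O(\sqrt T+Tn^{-1/6})$ and misgeneration regret $\widetilde O(Tn^{-1/12})$. Both bounds are linear in $T$, because the algorithm's knowledge of $\Omega$ stops improving once the interaction begins. This raises a question:

*Can scalar rewards teach an agent where the valid designs are, and at what cost?*

The answer depends on the reward of an invalid action. The DiffPS analysis takes the reward to be linear in the projection of the action onto $\Omega$, where $\Omega$ is an entire subspace (their Assumptions 5.1–5.3). Such a subspace is determined by $m$ samples. There is more to learn when $\Omega$ is bounded, as it is in their experiments, and then the assumption has two readings. One can project onto the span of $\Omega$, or onto $\Omega$ itself. The second reading describes an experiment that silently repairs a proposal to the nearest valid design and reports only its score.

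We treat both readings. Our contributions are as follows.

- **An identity.** With nearest-point rewards, the regret integrated along a ray from a valid design is half the squared distance from that design to the optimal set. This holds for every compact $\Omega$ (Sec. 4).
- **Arbitrary supports.** Under a uniform prior, the optimum can therefore be found by trilateration from the data. The cost is polynomial in $m$ and in the conditioning of the data, even if the optimum is an isolated point far from every sample (Theorem 5.1).
- **The minimax rate for convex supports.** With a known interior ball, a unit penalty and unrestricted action norms, our upper and lower bounds agree up to logarithms in the horizon, the dimension and the radius of the ball (Theorems 5.2 and 6.1).
- **Impossibility under the other reading.** If the reward is linear on the span, linear regret is unavoidable. Even uniformly distributed data leave regret of order $Tn^{-1/m}$ (Proposition 4).

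## 2 Background and Notation

Norms are Euclidean, $B(o,\rho)$ is a closed ball, and $C,c_0>0$ denote universal constants that may change between occurrences. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log T$, and $T\ge2$.

**Nearest points.** For compact $\Omega\subseteq B(0,1)$, let $\Pi(x)$ be a nearest point of $\Omega$ to $x$, with ties broken by any fixed measurable rule. Following Asplund (1969), define

$$\psi(x):=\max_{y\in\Omega}\Big\{\langle x,y\rangle-\tfrac12\|y\|^2\Big\}=\tfrac12\|x\|^2-\tfrac12\operatorname{dist}(x,\Omega)^2 .$$

As a maximum of affine functions, $\psi$ is convex and $1$-Lipschitz, with subgradient $\Pi(x)$ at $x$. This does not require $\Omega$ to be convex.

**Sphere sampling.** Let $F:\mathbb R^m\to\mathbb R$ be Lipschitz, $u$ uniform on the unit sphere and $X$ uniform on $B(b,\sigma)$. The divergence theorem gives (Flaxman et al., 2005)

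$$\frac m\sigma\,\mathbb E[F(b+\sigma u)\,u]=\mathbb E\,\nabla F(X).\tag{1}$$

## 3 Problem Setting: Generative Bandits with Nearest-Point Rewards

### 3.1 Interaction

**Definition 1.** An instance consists of a distribution $P_x$, whose support $\Omega\subseteq B(0,1)$ spans an $m$-dimensional subspace of $\mathbb R^D$, and a vector $\theta$ in that subspace with $\|\theta\|\le1$. The agent receives samples $a_1,\dots,a_n$ from $P_x$. In round $t$ it plays $x_t\in\mathbb R^D$ and observes only

$$Y_t=r(x_t)+\xi_t,\qquad r(x):=\langle\theta,\Pi(x)\rangle,$$

where the $\xi_t$ are independent $\mathcal N(0,1)$ variables.

Each upper bound uses one of two assumptions.

**Assumption 3.1 (Nondegenerate data).** The dataset is fixed, and its empirical covariance satisfies $\widehat\Sigma\succeq\lambda I$ on the span of $\Omega$, with $\lambda>0$.

**Assumption 3.2 (Convex support).** $\Omega$ is convex and contains an $m$-dimensional ball $B(o,\rho)$ known to the agent.

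Any $m+1$ affinely independent valid designs satisfy Assumption 3.1 for some $\lambda$. For convex $\Omega$, Assumption 3.1 implies Assumption 3.2 with $\rho=\lambda/2$. Lemma A.1 proves this and treats random data. Either assumption reveals the span, so we identify it with $\mathbb R^m$. A component of an action outside the span changes no reward and cannot reduce a penalty, so $D$ plays no further role.

### 3.2 Optimality measures

Let $x^*$ maximize $\langle\theta,\cdot\rangle$ over $\Omega$, with value $r^*$, and write $\Delta(y):=r^*-\langle\theta,y\rangle$. The reward, misgeneration and total regrets are

$$\mathcal R_r:=\mathbb E\sum_{t=1}^T\big(r^*-r(x_t)\big),\qquad \mathcal R_c:=\mathbb E\sum_{t=1}^Tc(x_t),\qquad\mathcal R:=\mathcal R_r+\mathcal R_c .$$

We consider three penalties $c(x)$: the *distance penalty* $\operatorname{dist}(x,\Omega)$ used for DiffPS, the *clipped penalty* $\min\{1,\operatorname{dist}(x,\Omega)\}$, and the *unit penalty* $\mathbf 1\{x\notin\Omega\}$.

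The *uniform prior* draws $\theta$ uniformly from the unit sphere of $\mathbb R^m$. This is the direction of the Gaussian prior in the DiffPS experiments. Under it, $x^*$ is almost surely unique, and $\mathcal{BR}$ denotes the average of $\mathcal R$.

## 4 Locating Valid Designs by Integrating Rewards

The agent sees only one component of the vector field $\Pi$. But $\Pi$ is a gradient, so this component determines the increments of the potential $\psi$ along lines parallel to $\theta$. At valid designs the potential is known: it equals $\frac12\|x\|^2$.

**Proposition 1 (Ray identity).** *For every compact $\Omega$, all $x,v$ and all $h\ge0$,*

$$\int_0^h\langle v,\Pi(x+sv)\rangle\,ds=\psi(x+hv)-\psi(x).\tag{2}$$

*Consequently, if $a\in\Omega$ and $\Omega^*$ is the set of optimal designs, then*

$$\int_0^\infty\big(r^*-r(a+s\theta)\big)\,ds=\tfrac12\operatorname{dist}(a,\Omega^*)^2 .$$

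**Trilateration.** Squared distances from the data points determine a unique optimum by linear regression. Let $\bar a$ be the data mean and $w_i:=\widehat\Sigma^{-1}(a_i-\bar a)$. All random draws below are fresh in each round.

> **Algorithm 1: RayLocate**$(N,h)$
> 1. For $N$ rounds, play $a_I$ with $I$ uniform on $\{1,\dots,n\}$ and observe $Y$. Let $v$ be the average of $w_IY$, projected onto $B(0,1)$.
> 2. For $N$ rounds, play $a_I+sv$ with $s$ uniform on $[0,h]$ and observe $Y$. Let $\hat x$ be the average of $w_I\big(\tfrac12\|a_I\|^2+hY\big)$.
> 3. Play $\hat x$ in all remaining rounds.

**Shortening the rays.** Long rays reach nearly optimal designs but amplify noise. On a convex support, a rough estimate can be pulled toward $o$ until a small ball around it is valid. Shorter rays from that ball then halve the error while losing almost no reward.

The routine $\mathrm{Probe}(b,\sigma,h)$ plays $b+\sigma u+sv$ for $N$ rounds, with $u$ uniform on the unit sphere and $s$ uniform on $[0,h]$. It returns the average of $(m/\sigma)Yu$.

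> **Algorithm 2: RayClimb**$(\varepsilon,L)$, for $0<\varepsilon\le\frac14$ and $1\le L\le1/\varepsilon$
> 1. Set $J=\lceil\log_2(1/\varepsilon)\rceil$, $\zeta=(2J+5)\varepsilon$ and $N=\lceil10^4m^2\log(2T)/(\rho^4\varepsilon^2)\rceil$.
> 2. Set $\alpha_k=2^{-k}\sqrt{L\varepsilon}$, $\sigma_k=\alpha_k\rho/2$ and $h_k=\alpha_k^2/\varepsilon$.
> 3. Let $v$ be $\mathrm{Probe}(o,\rho,0)$, projected onto $B(0,1)$. Set $x=o$.
> 4. *(One pass.)* Set $z_0=x$ and write $b_k=(1-\alpha_k)z_k+\alpha_ko$. For $k=0,\dots,J-1$, let $z_{k+1}$ be $b_k+h_k\,\mathrm{Probe}(b_k,\sigma_k,h_k)$, projected onto $B(0,1)$.
> 5. If $\langle v,b_J-x\rangle>2\zeta$, set $x=b_J$ and return to line 4. Otherwise play $x$ in all remaining rounds.

Both algorithms stop at round $T$. Neither queries validity or fits a generative model.

## 5 Theoretical Guarantees: Sublinear Regret from a Fixed Dataset

**Theorem 5.1 (Arbitrary supports).** *Let $\Omega\subseteq B(0,1)$ be any compact set, let Assumption 3.1 hold, and let $\theta$ follow the uniform prior. For $N\ge1/(m\lambda)$ and $h=(m\lambda N)^{1/4}$, RayLocate satisfies*

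$$\mathbb E\|\hat x-x^*\|\le18\,(m/\lambda)^{3/4}N^{-1/4}.$$

*Consequently, one can achieve $\mathcal{BR}\le C(m/\lambda)^{3/5}T^{4/5}$ under the clipped penalty, and $\mathcal{BR}\le C(m/\lambda)^{5/8}T^{5/6}$ under the distance penalty.*

The theorem has no distribution-shift factor, since $P_x$ may put arbitrarily little mass near $x^*$. It does use actions of growing norm, up to $1+N^{1/4}$.

**Theorem 5.2 (Convex supports).** *Let Assumption 3.2 hold, use the unit penalty, and set $\varepsilon=(m/\rho^2)^{2/3}T^{-1/3}$. Run RayClimb, or always play $o$ if $\varepsilon>1/4$.*

*(a) With $L=1/\varepsilon$, actions have norm at most $1+T^{1/3}$, and for every $\theta$,*
$$\mathcal R\le C\,(mT/\rho^2)^{2/3}\log^3T .$$

*(b) With $L=1$, actions have norm at most $2$, and under the uniform prior,*
$$\mathcal{BR}\le C\,m\,(mT/\rho^2)^{2/3}\log^4T .$$
*The same policy has $\mathcal R\le C(m/\rho^2)^{1/3}T^{5/6}\log^3T$ for every $\theta$.*

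Both parts also hold for the clipped penalty, which is smaller. Part (b) holds for the distance penalty too, because its actions are within distance $3$ of $\Omega$.

## 6 Lower Bounds: How Far the Guarantees Can Be Improved

Let $\mathcal C(m,\rho)$ be the class of instances with convex support and $B(0,\rho)\subseteq\Omega\subseteq B(0,1)$. In this section $m\ge2$, $n\ge1$ is arbitrary, and actions may have any norm. All the bounds hold even if $\theta$ is revealed to the agent.

**Theorem 6.1 (Reward–misgeneration trade-off).** *Let $\rho\le1/10$ and $0<M\le T/200$, and use the unit penalty. If a policy has $\mathcal R_c\le M$ throughout $\mathcal C(m,\rho)$, then on some instance of the class*

$$\mathcal R_r\ge c_0\,T\min\Big\{1,\frac{m}{\rho^2\sqrt M}\Big\}.$$

*Together with Theorem 5.2(a), this gives*

$$\inf_{\text{policies}}\ \sup_{\mathcal C(m,\rho)}\mathcal R=\widetilde\Theta\Big(\min\big\{T,\ (mT/\rho^2)^{2/3}\big\}\Big).$$

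**Leaving the support is necessary.** Letting $M\to0$ shows that a policy that never misgenerates has linear worst-case reward regret. RayClimb matches the trade-off up to logarithms for all $M\le(mT/\rho^2)^{2/3}$ (Appendix C).

**Why $\rho$ is squared.** The hard instances are sideways translates of a cone of width about $\rho$. Reaching the tip validly requires locating the axis to within a fraction of $\rho$. The wall has slope about $\rho$, so such a shift changes rewards by only $O(\rho^2\|\theta\|)$.

The exponent $2/3$ persists under changes to the prior, the penalty and, unless $n$ is exponential in $m$, the data distribution.

**Proposition 2.** *For every policy and each claim below, some data distribution with support as in $\mathcal C(m,1/10)$ satisfies the claim.*

*(a) $\mathcal{BR}\ge c_0T^{2/3}$ under the unit penalty and the uniform prior.*

*(b) $\mathcal R\ge c_0T^{2/3}$ under the clipped penalty, for some $\theta$.*

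*(c) $P_x$ is uniform on $\Omega$, and $\mathcal R\ge c_0\min\{T^{2/3},Tn^{-1/m}\}$ under the unit penalty, for some $\theta$.*

The recovery exponent in Theorem 5.1 is also optimal.

**Proposition 3.** *Let $m=2$ and let the dataset be $\{\pm e_1,\pm e_2\}$. For every estimator $\hat x$ based on $N\ge1$ adaptive rounds, there is a finite $\Omega$ containing the data for which $\mathbb E\|\hat x-x^*\|\ge c_0N^{-1/4}$ under the uniform prior.*

Finally, we treat the other reading of the reward model.

**Proposition 4 (Rewards linear on the span).** *Replace the reward by $r(x)=\langle\theta,x\rangle$ and use the distance penalty. For every policy, some data distribution supported on $B(0,\frac12)$ or $B(0,1)$ gives $\mathcal R_r+2\mathcal R_c\ge T/8$ on average under the uniform prior. Moreover, some instance of $\mathcal C(m,1/10)$ with uniform $P_x$ gives $\mathcal R_r+2\mathcal R_c\ge Tn^{-1/m}/16$.*

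Under that reading, the dimension-free powers of $n$ in the DiffPS bounds cannot extend to unknown bounded supports, whichever generative model is used.

## 7 Related Work

**Generation with unknown validity.** DiffPS builds on the offline analysis of Li et al. (2024), and both take their knowledge of the support from unlabeled data. Hanneke et al. (2018) assume a validity oracle. The recent preprint *Turning Predictors into Generators* (2026) needs no validity feedback but receives a continuing stream of valid demonstrations. We know of no earlier sublinear misgeneration guarantee for general compact or convex supports from a fixed dataset and rewards alone.

**Bandits with unknown constraints.** Safe linear bandits obtain $\sqrt T$ rates by observing a constraint signal, or by assuming a parametric constraint tied to the reward parameter (Amani et al., 2019; Gangrade et al., 2022). Sridharan & Yoo (2024) allow general constraint classes, again with constraint feedback. Our constraint is nonparametric and has no signal of its own.

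**Projected actions.** Linear projections appear in low-rank bandits (Lale et al., 2019). Akrour et al. (2021) optimize through a computable interpolation-based projection, and Markgraf et al. (2026) study projection-based safety filters in reinforcement learning. Our agent neither knows the projection nor sees its output, and must produce valid designs itself.

**Techniques we borrow.** Equation (2) is the integral envelope formula (Milgrom & Segal, 2002) applied to Asplund's function. What is new is its use to recover designs from bandit feedback. The shrinking scales in RayClimb follow the idea of iterative localization (Feldman et al., 2020), and its outer loop is an inexact proximal point method (Rockafellar, 1976). Lemma A.2 uses a Gaussian perturbation argument of the kind in Ding et al. (2015). Theorem 6.1 uses the van Trees method (Gill & Levit, 1995). Propositions 2 and 4 adapt standard arguments from partial monitoring (Cesa-Bianchi et al., 2006) and support estimation (Korostelev & Tsybakov, 1993).

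## 8 Conclusions

**The reward of invalid designs decides what is possible.** On bounded supports, linear regret is unavoidable if rewards ignore the boundary. Nearest-point rewards make it avoidable. For convex supports and the unit penalty, the minimax cost is $(mT/\rho^2)^{2/3}$, capped at $T$, up to logarithms.

**What remains open.** We do not claim that the regret exponents $4/5$ and $5/6$ of Theorem 5.1 are optimal. For convex supports with bounded actions, worst-case $\theta$ and the unit penalty, our bounds leave the exponent between $2/3$ and $5/6$. Under the uniform prior and the distance penalty, an exponent below $2/3$ may be possible. Our upper bounds also rely on the repair being a Euclidean nearest point.

# Appendix

## A Preliminary Results

**Proof of Proposition 1.** The function $s\mapsto\psi(x+sv)$ is convex and Lipschitz, with subgradient $\langle v,\Pi(x+sv)\rangle$. This subgradient is the derivative for almost every $s$, which gives (2). For $a\in\Omega$ we have $\psi(a)=\frac12\|a\|^2$, so

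$$\int_0^h\big(r^*-r(a+s\theta)\big)ds=hr^*-\psi(a+h\theta)+\tfrac12\|a\|^2=\min_{y\in\Omega}\Big\{h\Delta(y)+\tfrac12\|a-y\|^2\Big\}.$$

The minimum is at most $\frac12\operatorname{dist}(a,\Omega^*)^2$. As $h\to\infty$, every limit point of the minimizers lies in $\Omega^*$, so the minimum converges to that value. ∎

**Lemma A.1 (What the data provide).** *(i) If $P_x$ has covariance at least $4\lambda I$ and $n$ is even, Assumption 3.1 holds with probability at least $1-me^{-n\lambda/8}$. (ii) Under Assumption 3.1, the convex hull of the data contains $B(\bar a,\lambda/2)$.*

*Proof.* (i) Let $A_j=\frac12(a_{2j}-a_{2j-1})(a_{2j}-a_{2j-1})^\top$. These $n/2$ matrices are independent, satisfy $0\preceq A_j\preceq2I$ and have mean at least $4\lambda I$. Also $n\widehat\Sigma\succeq\sum_jA_j$. For independent $0\preceq A_j\preceq RI$ with $\sum_j\mathbb EA_j\succeq\mu I$, the matrix Chernoff bound states that $\mathbb P(\lambda_{\min}(\sum_jA_j)\le\mu/2)\le me^{-\mu/(8R)}$ (Tropp, 2012). Take $\mu=2n\lambda$ and $R=2$.

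(ii) For a unit vector $u$, let $Z=\langle u,a_I-\bar a\rangle$ have largest value $b$. Then $(Z+2)(b-Z)\ge0$ and $\mathbb EZ=0$, so $\lambda\le\mathbb EZ^2\le2b$. ∎

**Lemma A.2 (Near-optimal designs are close to the optimum).** *Let $S(s):=\max_{y\in\Omega}\{s\|y-x^*\|-\Delta(y)\}\ge0$. Under the uniform prior, $\mathbb ES(s)\le\pi ms^2$ for every $s>0$.*

*Proof.* Let $H(z)=\max_{y\in\Omega}\langle z,y\rangle$, let $g\sim\mathcal N(0,I_m)$ be independent of $\theta$, and set $t=\sqrt{2\pi}\,s$. For each $y\in\Omega$,

$$H(\theta+tg)-\langle\theta+tg,x^*\rangle\ge\max\{0,\ t\langle g,y-x^*\rangle-\Delta(y)\}\ge t\langle g,y-x^*\rangle_+-\Delta(y).$$

Averaging over $g$ and then maximizing over $y$ gives $S(s)\le\mathbb E_gH(\theta+tg)-H(\theta)$.

The law of $\theta+tg$ is rotation invariant, so $\mathbb EH(\theta+tg)=\mathbb E\|\theta+tg\|\cdot\mathbb EH(\theta)$. Finally, $0\le\mathbb EH(\theta)\le1$ and $\mathbb E\|\theta+tg\|\le\sqrt{1+mt^2}\le1+\pi ms^2$. ∎

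## B Proof of Theorem 5.1

For uniform $I$ we have $\mathbb Ew_I=0$, $\mathbb Ew_Ia_I^\top=I_m$ and $\mathbb Ew_Iw_I^\top=\widehat\Sigma^{-1}$. Hence $\mathbb E\|w_I\|^2\le m/\lambda$. By Cauchy–Schwarz in each direction, any numbers $f_1,\dots,f_n$ satisfy

$$\|\mathbb E\,w_If_I\|\le\lambda^{-1/2}\max_i|f_i|.\tag{3}$$

Note also that $m\lambda\le\operatorname{tr}\widehat\Sigma\le1$ and $h\ge1$.

**Direction.** In line 1, $w_IY$ has mean $\theta$ and second moment at most $2m/\lambda$. Thus $\mathbb E\|v-\theta\|\le\sqrt{2m/(\lambda N)}$.

**Bias.** Given $\theta$ and $v$, the mean of $\hat x$ is $\mathbb E\,w_I\Psi_I$, where

$$\Psi_i=\psi(a_i)+\int_0^h\langle\theta,\Pi(a_i+sv)\rangle\,ds .$$

By (2), $|\Psi_i-\psi(a_i+hv)|\le h\|v-\theta\|$. Since $\psi$ is $1$-Lipschitz, $|\Psi_i-\psi(a_i+h\theta)|\le2h\|v-\theta\|$. The definition of $\psi$ gives

$$\psi(a_i+h\theta)=\langle a_i,x^*\rangle+hr^*-\tfrac12\|x^*\|^2+\max_{y\in\Omega}\Big\{\big\langle a_i-\tfrac{y+x^*}2,\ y-x^*\big\rangle-h\Delta(y)\Big\}.$$

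The last term lies in $[0,hS(2/h)]$. Averaging the other terms against $w_I$ gives exactly $x^*$. By (3), the conditional bias is at most $\lambda^{-1/2}\big(hS(2/h)+2h\|v-\theta\|\big)$.

**Variance.** Each summand in line 2 has second moment at most $\big((\frac12+h)^2+h^2\big)m/\lambda\le4h^2m/\lambda$. Combining these bounds with Lemma A.2,

$$\mathbb E\|\hat x-x^*\|\le\frac{4\pi m}{h\sqrt\lambda}+\frac{(2\sqrt2+2)\,h\sqrt m}{\lambda\sqrt N}\le18\,(m/\lambda)^{3/4}N^{-1/4}.$$

**Regret.** We have $\operatorname{dist}(\hat x,\Omega)\le\|\hat x-x^*\|$ and $\|\Pi(\hat x)-x^*\|\le2\|\hat x-x^*\|$. So each round of line 3 costs at most $3\|\hat x-x^*\|$. Lines 1–2 cost at most $5N$ under the clipped penalty, and at most $5Nh\le5N^{5/4}$ under the distance penalty.

Write $\mu=m/\lambda$. If $T<\mu^3$, playing $a_1$ throughout costs at most $2T$ and meets both bounds. Otherwise take $N=\lceil\mu^{3/5}T^{4/5}\rceil$ and $N=\lceil\mu^{1/2}T^{2/3}\rceil$, respectively. Both are at least $\mu\ge1/(m\lambda)$, and substitution gives the claims. ∎

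## C Proof of Theorem 5.2

All actions have norm at most $1+L$, because $\|b_k\|+\sigma_k\le1$, $h_k\le L$ and $\|v\|\le1$.

### C.1 The good event

Put $\delta=\rho^2\varepsilon/16$ and $\ell=2\log(2T)$. Condition on the history before a call to Probe, and split $Yu=r(x)u+\xi u$.

The first part has norm at most $1$. By McDiarmid's inequality, its average is within $(1+\sqrt{2\ell})/\sqrt N$ of its mean, except with probability $e^{-\ell}$. Given the directions $u$, the average of the second part is a centered Gaussian vector whose covariance has trace $1/N$. Gaussian concentration gives it the same bound.

Since $2m(1+\sqrt{2\ell})/\sqrt N\le6m\sqrt{\log(2T)/N}\le\delta$, the call is within $\delta/\sigma$ of its conditional mean. There are at most $T$ calls, so this holds for all completed calls with probability at least $1-1/T$. The complement adds at most $3$ to the total regret, and we work on the good event from now on.

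The first call has mean $\theta$, so

$$\|v-\theta\|\le\delta/\rho\le\varepsilon/16.\tag{4}$$

### C.2 One pass

**Lemma C.1.** *Let $G(x):=\max_{y\in\Omega}\{\langle\theta,y-x\rangle-\|y-x\|^2/L\}$. A pass started at $x\in\Omega$ returns $b_J\in\Omega$ with $\langle\theta,b_J-x\rangle\ge G(x)-\zeta$.*

*Proof.* We construct points $p_k\in\Omega$ with $\|z_k-p_k\|\le\sigma_k$, starting from $p_0=x$.

*Validity.* Suppose $p_k$ is given. Every $X\in B(b_k,\sigma_k)$ can be written as $(1-\alpha_k)p_k+\alpha_ky'$ with $\|y'-o\|\le2\sigma_k/\alpha_k=\rho$. By convexity,

$$X\in\Omega\qquad\text{and}\qquad\|X-p_k\|\le2\alpha_k.\tag{5}$$

*Halving the error.* Let $X$ be uniform on this ball and set $p_{k+1}:=\mathbb E\,\Pi(X+h_kv)$, which lies in $\Omega$ by convexity. By (2),

$$\int_0^{h_k}r(z+sv)\,ds=\psi(z+h_kv)-\psi(z)+F(z),\qquad F(z):=\int_0^{h_k}\langle\theta-v,\Pi(z+sv)\rangle\,ds .$$

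Projection onto a convex set is $1$-Lipschitz, so $F$ is $h_k\|\theta-v\|$-Lipschitz. By (1) and $\Pi(X)=X$, the conditional mean of $h_k\,\mathrm{Probe}(b_k,\sigma_k,h_k)$ is $p_{k+1}-b_k+\mathbb E\nabla F(X)$. Projecting onto $B(0,1)$ does not increase the distance to $p_{k+1}$. Therefore

$$\|z_{k+1}-p_{k+1}\|\le\frac{h_k\delta}{\sigma_k}+\frac{h_k\delta}{\rho}\le\frac{2h_k\delta}{\sigma_k}=\frac{\alpha_k\rho}4=\sigma_{k+1}.$$

*Reward.* For $y\in\Omega$, expanding $\|X+hv-\Pi(X+hv)\|^2\le\|X+hv-y\|^2$ gives

$$\langle v,\Pi(X+hv)\rangle\ge\langle v,y\rangle-\|X-y\|^2/(2h).$$

For $k=0$ we have $h_0=L$, and (5) gives $\|X-y\|^2\le2\|x-y\|^2+8L\varepsilon$. Hence $\langle v,p_1\rangle\ge\langle v,y\rangle-\|x-y\|^2/L-4\varepsilon$. For $k\ge1$, comparing with $p_k$ gives $\langle v,p_{k+1}\rangle\ge\langle v,p_k\rangle-2\varepsilon$. By (5) at $k=J$, we have $b_J\in\Omega$ and $\|b_J-p_J\|\le2\alpha_J\le2\varepsilon$. Summing,

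$$\langle v,b_J-y\rangle\ge-\|x-y\|^2/L-(2J+4)\varepsilon .$$

By (4), replacing $v$ by $\theta$ costs at most $\varepsilon$. Add $\langle\theta,y-x\rangle$ to both sides and maximize over $y$. ∎

### C.3 The outer loop

Let $\kappa\ge1$ be the least number such that $\Delta(x)\le\kappa\max\{G(x),\zeta\}$ for all $x\in\Omega$. By (4), the gain tested in line 5 differs from the true gain $\langle\theta,b_J-x\rangle$ by at most $\zeta$.

If the loop stops, the true gain is at most $3\zeta$. Lemma C.1 then gives $G(x)\le4\zeta$. So the final action is valid and has gap at most $4\kappa\zeta$.

If the loop continues, the true gain is at least $\zeta$ and at least $G(x)-\zeta$. It is therefore at least $\frac12\max\{G(x),\zeta\}\ge\Delta(x)/(2\kappa)$. The gap starts at most at $2$, and continuing requires $\Delta(x)\ge\zeta$. So there are $O(\kappa J)$ passes of $JN$ rounds each. Each round costs at most $3$, which gives

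$$\mathcal R_c\le C\kappa J^2N,\qquad\mathcal R\le C\kappa\,(J^2N+JT\varepsilon).\tag{6}$$

For the theorem's choice of $\varepsilon$, we have $m^2/(\rho^4\varepsilon^2)=T\varepsilon=(mT/\rho^2)^{2/3}$ and $J\le C\log T$. Thus $\mathcal R\le C\kappa T\varepsilon\log^3T$. If $\varepsilon>1/4$, playing $o$ costs at most $2T$, which meets all the stated bounds.

### C.4 Bounding $\kappa$

Taking $y=x+t(x^*-x)$ in the definition of $G$ gives

$$\Delta(x)\le G(x)/t+t\|x-x^*\|^2/L\qquad(0<t\le1).\tag{7}$$

With $t=\sqrt{L\varepsilon}$, the right side is at most $(G(x)+4\varepsilon)/t$, so $\kappa\le2/\sqrt{L\varepsilon}$. This proves (a) and the last claim of (b).

For the Bayesian claim, take $L=1$ and define

$$\Lambda:=\sup\{\|x-x^*\|^2/\Delta(x):x\in\Omega,\ \Delta(x)\ge\varepsilon\},\qquad\sup\emptyset:=0 .$$

Choosing $t=1/(1+2\Lambda)$ in (7) gives $\kappa\le2+4\Lambda$.

For $x$ in this supremum, put $d=\|x-x^*\|$, so that $\varepsilon/2\le\Delta(x)/d\le1$. Choose a power of two $s$ in $[2\Delta(x)/d,\,4\Delta(x)/d)\subseteq[\varepsilon,4)$. Then $S(s)\ge\Delta(x)$, so $d^2/\Delta(x)\le16S(s)/s^2$. There are at most $J+2$ powers of two in $[\varepsilon,4)$. Summing over them, Lemma A.2 gives $\mathbb E\Lambda\le16\pi m(J+2)$. Averaging (6) over $\theta$ proves (b). ∎

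**Other points of the trade-off.** Given $M\le(mT/\rho^2)^{2/3}$, take $\varepsilon=m/(\rho^2\sqrt M)$ and $L=1/\varepsilon$, playing $o$ if $\varepsilon>1/4$. Then $M\le T\varepsilon$, and (6) gives $\mathcal R_c=\widetilde O(M)$ and $\mathcal R_r=\widetilde O(T\min\{1,\varepsilon\})$.

## D Proofs of the Lower Bounds

**Lemma D.1 (Common data).** *Suppose $P_x=(1-p)P_0+pP'$ with $np\le\frac12$. The expectation of a nonnegative loss with data from $P_x$ is at least half its expectation in the same environment with data from $P_0$.*

*Proof.* With probability at least $1-np\ge\frac12$, all samples come from the component $P_0$. ∎

### D.1 Proof of Theorem 6.1

**Instances.** Put $k=m-1$ and $\beta=5\rho$. For $\tau\in\mathbb R^k$ with $\|\tau\|\le\rho$, define the cone

$$K_\tau=\big\{(z,s)\in\mathbb R^k\times\mathbb R:\ s\ge-\tfrac12,\ \|z-\tau\|\le\beta(\tfrac12-s)\big\}.$$

It contains $B(0,\rho)$ because $2\rho\le\beta(\frac12-\rho)$. It lies in $B(0,1)$ because $(6\rho)^2+\frac14\le1$. Take

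$$\theta=\eta e_m,\qquad\eta=\min\Big\{1,\frac{k}{\rho^2\sqrt{50M}}\Big\}.$$

Let $P_0$ be uniform on $B(0,\rho)$, and let $P_x=(1-\frac1{2n})P_0+\frac1{2n}\mathrm{Unif}(K_\tau)$. We run the policy on data from $P_0$, which do not depend on $\tau$. By Lemma D.1, its expected number of invalid actions is at most $2M$ for every $\tau$.

**Sensitivity.** By rotational symmetry, the reward is $r_\tau(z,s)=\eta\,g(\|z-\tau\|,s)$. Here $g(q,s)$ is the second coordinate of the projection of $(q,s)$ onto the planar triangle $\{s\ge-\frac12,\ |q|\le\beta(\frac12-s)\}$.

The function $g$ is continuous and piecewise affine. Its derivative in $q$ is $\pm\beta/(1+\beta^2)$ on the regions that project onto a slanted side, and zero on the other regions. So for every action $x$, the map $\tau\mapsto r_\tau(x)$ is $\eta\beta$-Lipschitz. This map is constant on $\{\tau:x\in K_\tau\}$, and a Lipschitz function has zero gradient almost everywhere on a level set. Hence, for every $x$ and almost every $\tau$,

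$$\|\nabla_\tau r_\tau(x)\|^2\le\eta^2\beta^2\,\mathbf 1\{x\notin K_\tau\}.\tag{8}$$

**Estimating the axis is hard.** Let $b=\rho/\sqrt k$, and draw $\tau$ from the density $\varphi(\tau)=\prod_jb^{-1}\cos^2(\pi\tau_j/2b)$ on $[-b,b]^k$. This density satisfies $\mathbb E\|\nabla\log\varphi\|^2=\pi^2k^2/\rho^2$.

The pair consisting of $\tau$ and the history has density

$$f=\varphi(\tau)\prod_t\exp\big(Y_tr_\tau(x_t)-\tfrac12r_\tau(x_t)^2\big)$$

with respect to Lebesgue measure times the law of the history under zero rewards. In particular, (8) holds almost surely at each $x_t$. The density is Lipschitz in $\tau$ and vanishes on the boundary of the cube. For any bounded estimator $\hat\tau$, integration by parts gives

$$k=\mathbb E\langle\hat\tau-\tau,\nabla_\tau\log f\rangle,\qquad\nabla_\tau\log f=\nabla\log\varphi(\tau)+\sum_t\xi_t\nabla_\tau r_\tau(x_t).$$

The terms of the score are orthogonal in $L^2$. By Cauchy–Schwarz, (8) and the choice of $\eta$,

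$$\mathbb E\|\hat\tau-\tau\|^2\ge\frac{k^2}{\pi^2k^2/\rho^2+50\eta^2\rho^2M}\ge\frac{\rho^2}{11}.\tag{9}$$

**Good actions estimate the axis.** Write $x_t=(z_t,s_t)$, and let $\hat\tau_t$ be the projection of $z_t$ onto $B(0,\rho)\subset\mathbb R^k$. Always $\|\hat\tau_t-\tau\|\le2\rho$. If $x_t$ is valid, then also

$$\|\hat\tau_t-\tau\|\le\beta(\tfrac12-s_t)=5\rho\,\big(r^*-r_\tau(x_t)\big)/\eta .$$

So in all cases

$$\|\hat\tau_t-\tau\|^2\le\frac{10\rho^2}\eta\big(r^*-r_\tau(x_t)\big)+4\rho^2\,\mathbf 1\{x_t\notin K_\tau\}.$$

Let $R'$ be the reward regret averaged over $\tau$. Summing over $t$ and using (9) gives $T/11\le10R'/\eta+8M$. Since $M\le T/200$, we get $R'\ge\eta T/200$. By Lemma D.1, some instance has $\mathcal R_r\ge\eta T/400$. As $k\ge m/2$, this proves the trade-off.

**Total regret.** Let $W>0$ bound a policy's total regret on the class. Either $W>T/200$, or the trade-off with $M=W$ gives $W\ge c_0T\min\{1,m/(\rho^2\sqrt W)\}$. In both cases $W\ge c_0\min\{T,(mT/\rho^2)^{2/3}\}$. ∎

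### D.2 Proofs of Propositions 2 and 4

We use two nested pairs $\Omega_0\subset\Omega_1$, indexed by a depth $w$. In both, $P_0$ is uniform on $\Omega_0$. Subscripts and superscripts $0,1$ refer to the two environments, and $\gamma:=r_1^*-r_0^*$.

*Balls.* Take $\Omega_0=B(0,1-w)$ and $\Omega_1=B(0,1)$, with $w\le\frac12$. For every unit $\theta$ we have $\gamma=w$ and $|r_1-r_0|\le\gamma$.

*Cones.* Take $\Omega_1=\{(z,s):s\ge-\frac12,\ \|z\|\le\frac12(\frac12-s)\}$ and $\Omega_0=\Omega_1\cap\{s\le\frac12-w\}$, with $w\le\frac14$. Both contain $B(0,1/10)$. Let $\theta=\eta e_m$, so that $\gamma=\eta w$.

If $\Pi_1(x)\in\Omega_0$, the two projections agree. Otherwise $\Pi_0(x)$ lies on the cutting plane, since a nearest point strictly below it would also be nearest in $\Omega_1$, by convexity. So again $|r_1-r_0|\le\gamma$. Moreover $r_0=r_1\circ\Pi_0$, so $|r_1(x)-r_0(x)|\le\eta\operatorname{dist}(x,\Omega_0)$.

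For either pair, Lemma D.1 applies to $P_x=(1-\frac1{2n})P_0+\frac1{2n}\mathrm{Unif}(\Omega_1)$. For the cones with $w\le\frac14n^{-1/m}$, it also applies to $P_x=\mathrm{Unif}(\Omega_1)$, because the tip has relative volume $w^m$. At the cost of a factor $2$, we therefore give both environments data from $P_0$.

**Lemma D.2.** *Suppose $0<\gamma\le1$, and the penalty $c^{(0)}\le1$ of environment $0$ satisfies $|r_1-r_0|\le4\gamma c^{(0)}$ everywhere. With common data, $\mathcal R^{(0)}+\mathcal R^{(1)}\ge\frac1{64}\min\{\gamma T,\gamma^{-2}\}$.*

*Proof.* Let $Z=\sum_tc^{(0)}(x_t)$. If $\mathbb E_0Z\ge\frac1{64}\min\{T,\gamma^{-2}\}$, we are done. Otherwise the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le8\gamma^2\mathbb E_0Z\le\frac18$. By the inequalities of Markov and Pinsker, $\mathbb P_1(Z\ge T/8)\le\frac18+\frac14$. The realized reward regret in environment $1$ is nonnegative and at least $\gamma T-4\gamma Z$. Hence $\mathcal R^{(1)}\ge\frac58\cdot\frac{\gamma T}2$. ∎

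**Proof of Proposition 2.** Apply Lemma D.2 as follows.

- For (a), use the balls with $w=T^{-1/3}/2$ and average over $\theta$.
- For (b), use the cones with $w=\frac14$ and $\eta=T^{-1/3}$, so that $4\gamma=\eta$.
- For (c), use the cones with $\eta=1$ and $w=\frac14\min\{T^{-1/3},n^{-1/m}\}$. ∎

**Proof of Proposition 4.** Since $\operatorname{dist}(x,\Omega_i)\ge(\langle\theta,x\rangle-r_i^*)_+$, we have

$$\ell_i(x):=r_i^*-\langle\theta,x\rangle+2\operatorname{dist}(x,\Omega_i)\ge|r_i^*-\langle\theta,x\rangle| .$$

So each $\ell_i$ is nonnegative, and $\ell_0+\ell_1\ge\gamma$. With common data, the histories now have the same law in both environments. After Lemma D.1, one of them has $\mathcal R_r+2\mathcal R_c\ge\gamma T/4$. For the first claim, use the balls with $w=\frac12$, averaging over $\theta$ before choosing the environment. For the second, use the cones with $\eta=1$ and $w=\frac14n^{-1/m}$. ∎

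### D.3 Proof of Proposition 3

Let $Q\ge8$ be the least multiple of $4$ with $\omega:=2\pi/Q\le N^{-1/4}$. Then $\omega\ge c_0N^{-1/4}$. Let $\Omega$ consist of the points of the unit circle at angles $(j+\epsilon_j/8)\omega$, for $0\le j<Q$. Set $\epsilon_j=0$ at the four data points, and let the other $\epsilon_j$ be independent uniform signs. Break ties by least index, and read $j\pm1$ modulo $Q$.

With probability $\frac12(1-4/Q)\ge\frac14$, the angle of $\theta$ is within $\omega/4$ of $j\omega$ for some non-data index $j$. Condition on such a $\theta$ and on all signs except $\epsilon_j$. For either sign, point $j$ is optimal: it is within angle $3\omega/8$ of $\theta$, and every other point is at angle at least $5\omega/8$. Flipping the sign therefore moves $x^*$ by $2\sin(\omega/8)$.

The flip changes $r(x)$ only if point $j$ is selected for one of the two signs. In that case $x\ne0$, and for both signs the selected point has index $j-1$, $j$ or $j+1$. These points are within angle $11\omega/8$ of $\theta$, so their rewards lie in $[1-\omega^2,1]$. The two reward functions thus differ by at most $\omega^2$ everywhere.

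The two laws of the history have KL divergence at most $N\omega^4/2\le\frac12$, and hence total variation distance at most $\frac12$. By Le Cam's two-point bound, the conditional expected error is at least $\frac12\sin(\omega/8)$. Averaging over $\theta$ and the signs, some fixed choice of signs has $\mathbb E\|\hat x-x^*\|\ge\frac18\sin(\omega/8)\ge c_0N^{-1/4}$. ∎
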